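# Antichain Directions with Tied Coordinates: Thresholds and a Localisation Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $T$ be the number of independent random points of $\mathbb R^d$ needed before every orthant order has a comparable pair. Pan (2026) located $T$ for independent continuous coordinates and left models with ties open. We give a one-parameter variational formula for $\ln T$ under every product law, with error $O(\sqrt d)$, and show that ties create new phases.

For coordinates sharing a fixed non-degenerate law, an explicit inequality separates two cases. When it holds strictly, the number of antichain direction classes has a Poisson limit at the threshold. When it is strictly reversed, $T$ is exponentially larger than pair counting predicts. We then determine $T$ up to a factor $(\ln d)^{o(1)}$ and prove that, up to global reversal, every last surviving direction reverses $(\alpha+o(1))\ln\ln d$ coordinates, with $\alpha$ explicit.

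For sparse symmetric ternary points with $2k$ nonzero entries on average, $\ln d\ll k\ll d$, we find the sharp threshold when $k\ll\sqrt d$ or $k\gg\sqrt d$. It has three regimes, separated at $d^{1/4}$ and $d^{1/2}$.

**Keywords:** comparability learning, random antichains, ties, sharp thresholds, NAE satisfiability

## 1 Results and scope

Without ties, a pair of points is comparable under exactly one class $\{\pm\sigma\}$ of directions. Pan (2026, Theorem 5.1) proves that the last antichain direction then disappears when the expected number $\lambda$ of comparable pairs per direction reaches $(d-1)\ln2+O(1)$. Section 8 of that paper raises the problem of ties. A tied pair excludes many directions, and so acts as a signed not-all-equal (NAE) clause.

With ties, $\lambda$ is still the same for every direction. One might therefore expect the same threshold, with all directions behaving alike. We show that either expectation can fail.

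**Arbitrary product laws.** Theorem 4.1 determines $\ln T$ up to $O(\sqrt d)$. The coordinate laws may differ and may depend on $d$.

**One fixed law.** We classify non-degenerate laws as balanced, skew or critical. Balanced laws obey the Poisson limit of the continuous case (Theorem 5.1). For skew laws, directions close to the standard product order outlive typical directions by an exponential factor (Theorem 6.1). Bits of mean $1/4$ are balanced, whereas bits of mean $1/5$ are skew.

**Sparse signed laws.** Let each entry be $+1$ or $-1$ with probability $k/d$ each, and zero otherwise. Theorem 7.1 gives the following thresholds.

| Range | $\lambda$ at the threshold, asymptotically | Dominant constraint |
|---|---|---|
| $\ln d\ll k\ll d^{1/4}$ | $(d\ln2)^2/4$ | one NAE clause per point |
| $d^{1/4}\ll k\ll d^{1/2}$ | $d^3\ln2/k^4$ | pairs sharing two nonzero entries |
| $d^{1/2}\ll k\ll d$ | $d\ln2$ | one NAE clause per pair |

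**Earlier work.** Rényi (1961) studied the antichain property of uniformly random subsets under one fixed order. For independent clauses, see Achlioptas and Moore (2006) and Zakharov (2026) on fixed-width NAE formulas, and Frieze and Wormald (2005) on satisfiability with growing width. Our clauses are dependent because they share points, and this causes the new phases.

Several devices below are borrowed. The factorial-moment scheme of Section 5 is Pan's. Section 4 combines the fractional-moment bound of Gallager (1965) with a covering argument like that of El Gamal and van der Meulen (1981). Lemma 3.1 is an inequality of Suen type (Janson, 1998), and Lemma 6.2 is a rough form of the estimate of Bahadur and Ranga Rao (1960).

**Scope.** For critical laws, and for sparse laws with $k=\Theta(\sqrt d)$ or $k=O(\ln d)$, we prove only the bounds of Theorem 4.1.

## 2 Setting and notation

For $\sigma\in\{-1,1\}^d$, write $x\preceq_\sigma y$ if $\sigma_ix_i\le\sigma_iy_i$ for all $i$. The *distance* between two classes $\{\pm\sigma\}$ and $\{\pm\sigma'\}$ is the least Hamming distance between their members.

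**Random model.** Points are drawn independently from $\mu=\nu_1\otimes\cdots\otimes\nu_d$. Repeated points count as comparable. Let $T_\sigma$ be the first sample size at which some pair is $\preceq_\sigma$-comparable, and put $T=\max_\sigma T_\sigma$. A direction attaining the maximum is a *last direction*. Limits are taken as $d\to\infty$, and "whp" means with probability tending to one.

Define
$$U_{i,+}(x)=\nu_i[x,\infty),\qquad U_{i,-}(x)=\nu_i(-\infty,x],\qquad \phi_{i,\pm}(t)=\ln\mathbb E\,U_{i,\pm}^t,$$
with expectations under $\nu_i$. Always $\mathbb P(U_{i,\pm}\le u)\le u$. If $\tau_i$ is the probability that two draws from $\nu_i$ coincide, then $\mathbb EU_{i,\pm}=m_i:=(1+\tau_i)/2$. Put
$$g_\sigma(x)=\mu\{y:x\preceq_\sigma y\}=\prod_iU_{i,\sigma_i}(x_i),\qquad \Phi_\sigma(t)=\ln\mathbb Eg_\sigma^t,$$
$$v=\sum_i\max_\pm\mathbb E\ln^2U_{i,\pm}\le2d.$$
When the laws are identical we drop the index $i$ and write $\lambda_n=n^2m^d$.

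**Poissonisation.** Let the points arrive at the times $\Gamma_1<\Gamma_2<\cdots$ of a unit-rate Poisson process. Those present at time $n$ form a Poisson process $\Pi_n$ of intensity $n\mu$. A direction *survives* if $\Pi_n$ has no pair comparable under it.

Almost surely $\sup_N|\ln(\Gamma_N/N)|<\infty$, and $|\Gamma_N-N|\le N^{2/3}$ for all large $N$. Survival is monotone in the sample, so it suffices to prove our statements for $\Pi_n$.

## 3 Tools

We use two facts about Poisson processes (Last and Penrose, 2017, Chapters 4 and 20). The Mecke formula evaluates an expected sum over distinct points by integrating over points added to the process. The Harris inequality states that decreasing events are positively correlated.

### 3.1 Void probabilities

For a measurable symmetric relation $G$, let $g(x)=\mu\{y:(x,y)\in G\}$ be its degree function. Let $\lambda(G)=\frac12n^2\mathbb Eg$ be the expected number of related pairs in $\Pi_n$, and $P(G)$ the probability that there are none. Comparability under $\sigma$ is denoted by $G_\sigma$. Its degree function is at most $g_\sigma+g_{-\sigma}$.

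**Lemma 3.1 (Void estimate)**
$$0\le\ln P(G)+\lambda(G)\le n^2\,\mathbb E[g\min(1,ng)].$$

**Proof** For $u\le n$, condition on $\Pi_u$ having no related pair, and let $N_y$ count its points related to $y$. The hazard rate of the first related pair at time $u$ is $\int\mathbb P(N_y\ge1)\,d\mu(y)$, with conditional probabilities.

By the Mecke formula and the Harris inequality, the conditioned process has intensity between $ue^{-ug(x)}$ and $u$ at $x$. Its two-point intensity is at most $u^2$. Hence
$$ug(y)-u\int_{x:(x,y)\in G}\min(1,ng(x))\,d\mu(x)\le\mathbb EN_y\le ug(y),$$
$$\mathbb E(N_y-1)_+\le ug(y)\min(1,ng(y)).$$
The hazard rate therefore lies between $u\mathbb Eg-2u\mathbb E[g\min(1,ng)]$ and $u\mathbb Eg$. Integrate over $0\le u\le n$. ∎

The next lemma compares void probabilities without evaluating them.

**Lemma 3.2 (Decoupling)** *Let $G,G'$ have degree functions $g,g'$. If $\delta=n\mathbb E\min(1,ng,ng')<1$, then*
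$$P(G\cup G')\le(1-\delta)^{-2}P(G)P(G').$$

**Proof** Let $A$ be the event that no $G$-pair lies within $\{g\ge g'\}$, and $A'$ the event that no $G'$-pair lies within $\{g<g'\}$. These events are independent, so $P(G\cup G')\le\mathbb P(A)\mathbb P(A')$.

The expected number of points in $\{g<g'\}$ having a $G$-neighbour is at most $\delta$. The Harris inequality gives $P(G)\ge(1-\delta)\mathbb P(A)$. Likewise $P(G')\ge(1-\delta)\mathbb P(A')$. ∎

### 3.2 Tilted pairs

For $0<t\le1$, let $\pi$ be the law of a pair $(X,Y)$ with density
$$f(x,y)=\mathbf 1[x\preceq_\sigma y]\,g_\sigma(x)^{t-1}e^{-\Phi_\sigma(t)}\tag{3.1}$$
relative to $\mu\otimes\mu$. This is a product law over coordinates. Write $f_1=g_\sigma^te^{-\Phi_\sigma(t)}$ and $f_2$ for its marginal densities. Under $\pi$, the variable $\ln g_\sigma(X)$ has mean $\Phi_\sigma'(t)$. Its variance is at most $2v$, since each tilted coordinate has density at most $2$.

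For one non-degenerate law $\nu$, put
$$H=\tfrac12\ln(1/m),\qquad h_\pm=\frac{\mathbb E[U_\pm\ln(1/U_\pm)]}{m},\qquad F_\pm(t)=-\frac{\phi_\pm(t)}{1+t}.$$
Call $\nu$ *balanced*, *skew* or *critical* according as $\min(h_+,h_-)$ is greater than, less than or equal to $H$.

**Lemma 3.3 (At most one skew side)** *We have $h_++h_->2H$. If $h_+<H$, then $F_+$ has a unique maximiser $\theta$ in $[0,1]$, and*
$$0<\theta<1,\qquad E:=F_+(\theta)=-\phi_+'(\theta)>H=\max_{[0,1]}F_-,\qquad \kappa:=\frac{\mathbb EU_-^\theta}{\mathbb EU_+^\theta}>1.$$

**Proof** In one coordinate, with $\sigma=1$, the law $\pi$ is supported on $\{x\le y\}$ and both marginals are equivalent to $\nu$. It is therefore not a product of its marginals, and
$$\mathbb E_\pi\ln\frac{f}{f_1f_2}>0.\tag{3.2}$$
At $t=1$ this reads $h_++h_--2H>0$.

The function $(1+t)^2F_\pm'(t)=\phi_\pm(t)-(1+t)\phi_\pm'(t)$ is strictly decreasing. It is positive at $0$ and equals $2(h_\pm-H)$ at $1$. Since $F_\pm(1)=H$, the assertions about the maxima follow. Finally, $F_+(\theta)>F_-(\theta)$ gives $\kappa>1$. ∎

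In particular, all continuous laws and all non-degenerate symmetric laws are balanced.

## 4 The threshold for arbitrary product laws

Put
$$R_\sigma=\max_{0\le t\le1}\max_\pm\frac{-\Phi_{\pm\sigma}(t)}{1+t},\qquad R=\max_\sigma R_\sigma=\max_{0\le t\le1}\frac1{1+t}\sum_{i=1}^d\max_\pm\bigl(-\phi_{i,\pm}(t)\bigr).$$

**Theorem 4.1 (Variational formula)** *For every sequence of product laws, whp*
$$R-\ln d\le\ln T\le R+3\sqrt v+2\ln d.$$
*Moreover, whp $\ln T_\sigma\le R_\sigma+3\sqrt v+2\ln d$ holds simultaneously for all $\sigma$.*

**Proof** Fix $\sigma$. After reversing it if necessary, $R_\sigma=-\Phi_\sigma(t)/(1+t)$ for some $t\in(0,1]$. Counting points that have another point above them gives
$$\mathbb P(T_\sigma\le n)\le n\mathbb E\min(1,ng_\sigma)\le n^{1+t}e^{\Phi_\sigma(t)}=(ne^{-R_\sigma})^{1+t}.$$
Applied to a direction maximising $R_\sigma$, this proves the lower bound.

For the upper bound, use (3.1) and set $M=4e^{R_\sigma+3\sqrt v}$. We claim that
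$$\mathcal A=\{f_1(X)\le M,\ f_2(Y)\le M,\ f(X,Y)\le M^2\}$$
has $\pi$-probability at least $1/2$.

Suppose $t<1$. Maximality gives $\Phi_\sigma'(t)=-R_\sigma$. By Chebyshev's inequality, $|\ln g_\sigma(X)+R_\sigma|\le3\sqrt v$ except with probability at most $2/9$. On this event $f_1$ and $1/g_\sigma=f/f_1$ are both at most $M/4$. Also $\mathbb E_\pi[f_1f_2/f]\le1$, so $f_2\le4f/f_1$ except with probability at most $1/4$. This proves the claim when $t<1$.

Suppose $t=1$. Then $f=e^{2R_\sigma}$ on its support, $f_1=e^{2R_\sigma}g_\sigma$, and $f_2=e^{2R_\sigma}g_{-\sigma}$. The maximum is attained at $1$ for both signs, so $\Phi_{\pm\sigma}'(1)\le-R_\sigma$. Two applications of Chebyshev's inequality prove the claim.

Take two independent Poisson processes of intensity $M\mu$. Let $Z$ be the sum of $M^{-2}f(x,y)\mathbf 1_{\mathcal A}(x,y)$ over $x$ in the first and $y$ in the second. Then $\mathbb EZ\ge1/2$. Separating the terms of $Z^2$ by their shared endpoints gives
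$$\mathbb EZ^2\le1+\frac{\mathbb E_\mu[f_1^2;f_1\le M]}M+\frac{\mathbb E_\mu[f_2^2;f_2\le M]}M+\frac{\mathbb E_{\mu\otimes\mu}[f^2;f\le M^2]}{M^2}\le4.$$
Thus $\Pi_{2M}$ contains a $\sigma$-comparable pair with probability at least $1/16$. Taking $16d$ independent copies shows that $\mathbb P(T_\sigma>32dM)\le e^{-d}$. A union bound over the $2^d$ directions completes the proof. ∎

**Remark 4.2 (Relative error)** Let $K=\sum_i(1-\tau_i)$ be the expected number of untied coordinates of a pair. The choice $t=1$ gives $R\ge K/4$. Splitting each expectation at $U_{i,\pm}=1/d$ gives $v=O((K+1)\ln^2d)$. Hence $\ln T/R\to1$ in probability whenever $K\gg\ln^2d$.

## 5 Poisson estimates for balanced laws

**Theorem 5.1 (Delocalised threshold)** *Let all coordinates have one fixed balanced law. If $\lambda_N-(d-1)\ln2\to c\in\mathbb R$, then the number of classes under which the first $N$ points form an antichain converges in distribution to $\operatorname{Poisson}(e^{-c})$. In particular,*
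$$\mathbb P(T\le N)\to\exp(-e^{-c}).$$
*Any prescribed set of $o(2^d)$ directions whp contains no last direction.*

**Proof** Work with $\Pi_n$, where $\lambda_n=(d-1)\ln2+c+o(1)$. For fixed $r$, take distinct classes represented by $\sigma_1,\ldots,\sigma_r$, and put $G=\bigcup_aG_{\sigma_a}$. For $0<t\le1$, the error in Lemma 3.1 is at most
$$(2r)^{1+t}n^{2+t}\exp\bigl(d\max_\pm\phi_\pm(1+t)\bigr).$$
Here $\ln n=Hd+O(\ln d)$ and $\phi_\pm(1+t)=-2H-th_\pm+O(t^2)$. Since the law is balanced, the error is exponentially small for a small fixed $t$. Uniformly over the classes,
$$P(G)=(1+o(1))\prod_{a=1}^r\exp\Bigl(-\lambda\Bigl(G_{\sigma_a}\setminus\bigcup_{b<a}G_{\sigma_b}\Bigr)\Bigr).\tag{5.1}$$

Given $X\preceq_{\sigma_a}Y$, the coordinates are tied independently with probability $\rho=\tau/m<1$. The pair is also $\sigma_b$-comparable exactly when it is tied on every coordinate where the two directions differ, or on every coordinate where they agree.

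Call index $a$ *far* if its class has distance at least $\ln^2d$ from every earlier class. A far index contributes a factor $(1+o(1))e^{-\lambda_n}$ to (5.1). Given the earlier classes, it has $(1-o(1))2^{d-1}$ choices.

Any other index has only $e^{O(\ln^3d)}$ choices. For each choice, being untied on at most $2r$ specified coordinates rules out comparability under all earlier classes. Its factor is therefore at most $\exp(-(1-\rho)^{2r}\lambda_n)=e^{-\Omega(d)}$.

Summing (5.1) over ordered tuples shows that the $r$-th factorial moment tends to $e^{-rc}$. This proves the Poisson limit. The case $r=1$ also shows that whp no member of a prescribed set of $o(2^d)$ directions survives. Letting $c\to-\infty$ proves the last assertion. ∎

## 6 Localisation for skew laws

Let all coordinates have one fixed skew law. Reflecting it if necessary, assume $h_+<H$, and take $\theta,E,\kappa$ from Lemma 3.3. Let $\ell\in[0,1)$ be the essential infimum of $U_-/U_+$. Define
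$$\alpha=\frac{1-\theta}{\ln\kappa+\theta\ln(1/\ell)},\qquad \beta=1-\alpha\ln\kappa,$$
with $\alpha=0$ if $\ell=0$. Finitely supported laws have $\alpha>0$.

**Theorem 6.1 (Localised threshold)** *In probability,*
$$T=e^{Ed}\Bigl(\sqrt d\,(\ln d)^{\beta+o(1)}\Bigr)^{1/(1+\theta)},$$
*and the class of every last direction has distance $(\alpha+o(1))\ln\ln d$ from the class of $(1,\ldots,1)$.*

Since $E>H$, the expected number of comparable pairs per direction is exponentially large at this threshold.

Two effects determine $\alpha$. Reversing a coordinate multiplies by roughly $\kappa$ the expected number of points lying below another. On the other hand, well-chosen reversals shrink the upper cones of the few most extreme points.

Identify a direction with its set $S$ of reversed coordinates, where $s=|S|\le d/2$. Fix $b>0$ and put
$$\xi=(\ln d)^b,\qquad n^{1+\theta}=\xi\sqrt d\,e^{(1+\theta)Ed},\qquad W_S=ng_S,\qquad W=W_\emptyset.$$
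Thus $W_S(x)$ is the expected number of points above $x$ in direction $S$. Constants $c,C>0$ may depend on the law and on fixed parameters.

### 6.1 Points with large upper cones

**Lemma 6.2 (Tail estimates)** *Fix $C_0$. For $s\le C_0\sqrt d$ and $w>0$,*
$$n\mu(W_S\ge w)\le C\xi\kappa^sw^{-\theta},\qquad n\mathbb E[W_S;W<w]\le C^{s+1}\xi w^{1-\theta}.$$
*If $|\ln w|\le\sqrt d$, then also $n\mu(W_S\ge w)\ge c\xi\kappa^sw^{-\theta}$.*

**Proof** Let $\mathbb E_S$ denote expectation after tilting $\mu$ by $g_S^\theta$. Then
$$n\mu(W_S\ge w)=\xi\sqrt d\,\kappa^s\,\mathbb E_S[W_S^{-\theta};W_S\ge w].$$
Under this tilt, $\ln W_S$ is a constant plus a sum of independent variables with bounded third absolute moments. Its variance is $\Theta(d)$. Its mean is $O(s+\ln d)$, because $\phi_+'(\theta)=-E$.

By the Berry–Esseen theorem, its distribution function is within $O(d^{-1/2})$ of the corresponding normal one. Hence every unit interval has probability $O(d^{-1/2})$. Also, when $|\ln w|\le\sqrt d$, the interval $[\ln w,\ln w+C]$ has probability at least $d^{-1/2}$ for large $C$. Summing over unit intervals gives the upper tail bound, and the longer interval gives the lower bound.

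For the remaining estimate, tilt the coordinates in $S$ by $U_-U_+^{\theta-1}$ and the others by $U_+^\theta$. This is possible because $\mathbb EU_+^{\theta-1}\le1/\theta$. We obtain
$$n\mathbb E[W_S;W<w]\le C^s\xi\sqrt d\,\mathbb E'[W^{1-\theta};W<w].$$
The coordinates outside $S$ give the same bound on unit intervals. Summing finishes the proof. ∎

Integrating the upper tail bound over $0<w<1$ gives
$$n\mathbb E\min(1,W_S)\le C\xi\kappa^s.\tag{6.1}$$

Now let $B\subseteq[d]$ have at most $d^{2/3}$ elements. Ignoring these coordinates, define
$$W'(x)=n\prod_{i\notin B}U_+(x_i),\qquad K(x)=\{y:y_i\ge x_i\text{ for all }i\notin B\},$$
$$D^+=\{W'\ge1/d\},\qquad D=\{1/d\le W'\le e^{d^{3/4}}\}.$$
Markov's inequality for $(W')^\theta$ gives
$$n\mu(D^+\setminus D)\le e^{O(d^{2/3})-\theta d^{3/4}}=o(1).\tag{6.2}$$

**Lemma 6.3 (Nearly disjoint cones)** *There is $\eta>0$ such that, for large $d$ and uniformly in $B$, the overlap*
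$$V=n\sum_{x\in\Pi_n\cap D}\mu\Bigl(K(x)\cap\Bigl(D^+\cup\bigcup_{x'\ne x}K(x')\Bigr)\Bigr)$$
*satisfies $\mathbb EV\le e^{-\eta d}$. The union runs over the other points of $\Pi_n\cap D$.*

**Proof** Use (3.1) with $t=\theta$ and the standard order, on the coordinates outside $B$. If $x\in D$ and $y\in K(x)$, then $f(x,y)\ge n^2e^{-o(d)}$. Consequently
$$n\mu\{x\in D:y\in K(x)\}\le e^{o(d)}f_2(y)/n.$$
For $0<u\le1$, the Mecke formula and $\min(1,z)\le z^u$ now give
$$\mathbb EV\le e^{o(d)}\,\mathbb E_\pi\bigl[W'(Y)^u+(f_2(Y)/n)^u\bigr].$$

Both terms factor over coordinates. In one coordinate,
$$\mathbb E_\pi\ln U_+(Y)<\mathbb E_\pi\ln U_+(X)=-E,\qquad \mathbb E_\pi\ln f_2(Y)<\mathbb E_\pi\ln(f/f_1)=E.$$
The first inequality holds because $Y\ge X$ and $U_+$ is non-constant. The second is (3.2). In one coordinate, $U_+$ and $f_2$ are bounded. Since $\ln n=Ed+o(d)$, both terms are exponentially small for a small fixed $u$. ∎

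### 6.2 Elimination and survival

**Lemma 6.4 (Eliminated directions)** *Fix $a\ge0$.*

(a) *If $b+a\ln\kappa>1$, then whp no $S$ with $a\ln\ln d\le s\le d/2$ survives.*

(b) *If $\ell>0$ and $b/\theta+a\ln\ell>1$, then whp no $S$ with $s\le a\ln\ln d$ survives.*

**Proof** Split $\Pi_n$ into two independent processes of intensity $n\mu/2$.

(a) Lemma 3.3 gives $R_S\le Ed-s(E-H)$. By Theorem 4.1, whp every survivor has $s\le C_0\sqrt d$ for a suitable $C_0$.

Fix such an $S$ and take $B=S$. Let $M$ count the points of the first process in $D\cap\{W_S\ge1\}$. By Lemma 6.2 and (6.2), $M$ is Poisson with mean at least $c\xi\kappa^s$. If $V\le1$, the union of their upper cones in direction $S$ has $n\mu$-mass at least $M-1$. Survival requires the second process to avoid this union. Hence
$$\mathbb P(S\text{ survives})\le e^{-\eta d}+\mathbb Ee^{-(M-1)/2}\le e^{-\eta d}+2e^{-c\xi\kappa^s}.$$
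There are $e^{o(d)}$ sets in question, and at most $d^s$ of size $s$. In the stated range, $\xi\kappa^s\gg(s+1)\ln d$ uniformly. A union bound proves (a).

(b) By Lemma 6.2, the first process whp contains a point $x$ with $W(x)\ge\xi^{1/\theta}/\ln\ln d$. For some $\epsilon>0$, every $S$ in the stated range then has
$$W_S(x)\ge\ell^sW(x)\ge(\ln d)^{1+\epsilon}.$$
The second process whp meets all $d^{O(\ln\ln d)}$ of these cones. ∎

**Lemma 6.5 (Surviving directions)** *If $b<\beta$, the number of surviving classes tends to infinity in probability.*

**Proof** Choose $a>0$, $\ell'\in(\ell,1)$ and $\epsilon>0$ such that
$$b+a\ln\kappa<1-2\epsilon,\qquad b/\theta+a\ln\ell'<1-2\epsilon.\tag{6.3}$$
If $\ell>0$, take $a=\alpha$ and $\ell'$ close to $\ell$. If $\ell=0$, first take $a$ small and then $\ell'$ small.

Put $s=\lceil a\ln\ln d\rceil$ and $J=\lfloor d^{(1-\theta)/8}\rfloor$. Fix disjoint $s$-sets $S_1,\ldots,S_J$, and let $B$ be their union. We will make their survival events conditionally independent.

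*Reduction to separate cones.* Call a point *low* if $W\ge d^{-1/4}$. By Lemma 6.2, the expected number of low points is $o(d^{1/4})$. The expected number of pairs comparable in some direction $S_j$, with lower point not low, is at most
$$JC^{s+1}\xi d^{-(1-\theta)/4}=o(1).$$
We may therefore consider only the points above low points.

By (6.2), whp all low points lie in $D$. By Lemma 6.3 and the Mecke formula, whp none lies in the cone $K(x)$ of another. Condition on the low points. From each of their cones $K(x)$, remove $D^+$ and all the other cones. The remaining regions are disjoint and carry independent Poisson processes. The removed regions whp have total $n\mu$-mass $o(1)$.

Thus, at a cost $o(1)$ in probability, we may give each low point $x$ its own independent Poisson process $\Pi^x$ of intensity $n\mu$ on $K(x)$. In this model, $S_j$ survives if no $\Pi^x$ has a point above $x$ in direction $S_j$.

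*Conditional independence.* Now condition only on the number of low points and the multiset of coordinates of each. This determines $W(x)$. The entries of $x$ on $B$ are sampled without replacement from its multiset. Replace them by independent draws from that multiset, keeping $W(x)$ fixed. The total variation cost is whp at most $d^{1/4}|B|^2/d=o(1)$.

Given these entries, the projection of $\Pi^x$ to $B$ has intensity $W(x)\nu^{\otimes B}/\prod_{i\in B}U_+(x_i)$. Let $Z_x$ count its points above $x$ in the standard order. This variable is Poisson with mean $W(x)$ and is independent of the entries on $B$. Condition on all the $Z_x$ as well.

The $J$ survival events are now independent and equiprobable. Indeed, the entries of $x$ and of its $Z_x$ upper points are independent between blocks. Any other point above $x$ in direction $S_j$ violates the standard order inside $S_j$ and nowhere else. These regions are disjoint for different $j$, and the mass of each depends only on $W(x)$ and the entries of $x$ on that block.

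*Probability for one block.* Put $\rho=\prod_{i\in S_j}U_-(x_i)/U_+(x_i)$. The region just described has mass at most $W(x)\rho$. Each of the $Z_x$ upper points remains above $x$ with probability at most $\rho$. A block therefore survives with probability $p=\prod_xp_x$, where
$$p_x\ge\mathbb E_x\bigl[(1-\rho)_+^{Z_x}e^{-W(x)\rho}\bigr].$$
Here $\mathbb E_x$ averages over the $s$ draws, and $0^0=1$.

Let $u_x=\mathbb E_x\min(1,W(x)\rho)$. If $Z_x=0$ and $u_x\le1/2$, then $p_x\ge e^{-2u_x}$.

For the other low points, use the event that all $s$ draws satisfy $U_-/U_+\le\ell'$. Whp every low point has at least $cd$ coordinates of this kind. To see this, tilt by $g_\emptyset^\theta$ and apply Hoeffding's inequality: the expected number of exceptions is at most $\xi d^{1/2+\theta/4}e^{-\Omega(d)}$. Thus
$$p_x\ge c^s\exp\bigl(-2(\ell')^s(Z_x+W(x))\bigr).$$
Combining the two cases,
$$-\ln p\le Cs\sum_x\bigl(u_x+\mathbf 1[Z_x\ge1]\bigr)+2(\ell')^s\sum_x\bigl(Z_x+W(x)\bigr).$$

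By (6.1) and the bound on sampling with replacement, the first sum has expectation $O(\xi\kappa^s)$. For the second sum, put $w_1=\xi^{1/\theta}\ln\ln d$. Lemma 6.2 shows that whp no point has $W\ge w_1$, and that the points with $W<w_1$ contribute $O(w_1)$ in expectation.

Markov's inequality and (6.3) give $-\ln p\le(\ln d)^{1-\epsilon}$ whp. Hence $Jp\to\infty$ in probability, and conditional independence completes the proof. ∎

**Proof of Theorem 6.1** We have $\beta+\alpha\ln\kappa=1$. If $\ell>0$, then also $\beta/\theta+\alpha\ln\ell=1$.

For $b>\beta$, Lemma 6.4 with $a=\alpha$ eliminates every direction whp. Part (a) alone suffices when $\ell=0$. For $b<\beta$, Lemma 6.5 supplies survivors. This locates $T$.

Given a small $\epsilon>0$, choose $b<\beta$ sufficiently close to $\beta$. Lemma 6.4(a) then applies with $a=\alpha+\epsilon$. If $\ell>0$, part (b) applies with $a=\alpha-\epsilon$. Whp survivors exist at this time, and all satisfy $|s-\alpha\ln\ln d|\le\epsilon\ln\ln d$. Every last direction is among them. ∎

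## 7 Sparse laws and NAE satisfiability

Let each coordinate equal $-1,0,1$ with probabilities $q,1-2q,q$. Put $k=qd$. Here $m=1-2q+3q^2$.

**Theorem 7.1 (Sharp sparse thresholds)** *Suppose $q\to0$ and $k/\ln d\to\infty$.*

(a) *If $k=o(\sqrt d)$, then $(1-q)^dT/u_*\to1$ in probability, where $u_*>0$ solves*
$$2u_*+(k^2u_*/d)^2=d\ln2.$$

(b) *If $k/\sqrt d\to\infty$, then $\lambda_T/(d\ln2)\to1$ in probability.*

**Proof** By symmetry, all directions have the same survival probability $P$. We estimate it for the standard order, and then show that the first moment locates the threshold. Put $u=n(1-q)^d$ and $z=k^2/d=q^2d$.

*Survival in case (a).* Suppose $\Lambda:=2u+z^2u^2=\Theta(d)$. Since $z\to0$,
$$\lambda_n\sim u^2=O(d^2),\qquad uk/d\ge c\min(k,\sqrt d/k)\to\infty.$$
We claim that $-\ln P=\Lambda+o(d)$.

With probability at least $e^{-2u}$, every point has both a positive and a negative entry. A comparable pair of such points shares an entry $+1$ and an entry $-1$. The expected number of these pairs is at most $n^2d^2q^4m^{d-2}\sim z^2u^2$. Lemma 3.1 and the Harris inequality give $P\ge e^{-\Lambda-o(d)}$.

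For the converse, let $\mathcal L_j$, for $j=0,1$, consist of the points with exactly $j$ positive entries and between $k/2$ and $2k$ negative entries. Put $\mathcal U_j=-\mathcal L_j$. These four sets are disjoint, so they carry independent processes. Each of $\mathcal L_0$ and $\mathcal U_0$ has $n\mu$-mass $(1+o(1))u$.

An antichain misses $\mathcal L_0$ or $\mathcal U_0$. At the cost of a factor two, assume it misses $\mathcal L_0$, an event of probability $e^{-u+o(d)}$. Let $Y$ be the union of the supports of the points in $\Pi_n\cap\mathcal U_0$. Fix a small $\epsilon>0$.

If $|Y|\ge\epsilon d$, survival forbids all points of $\mathcal L_1$ whose positive entry lies in $Y$. Their $n\mu$-mass is at least $(1-o(1))\epsilon ku\gg d$. This case has probability $e^{-\omega(d)}$.

A point of $\mathcal U_0$ has its support within a given set of at most $\epsilon d$ coordinates with probability at most $\epsilon^{k/2}$. Therefore
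$$\mathbb P(|Y|<\epsilon d)\le(e/\epsilon)^{\epsilon d}e^{-u+o(d)}.$$

Independently, there must be no pair $x\preceq y$ with $x\in\mathcal L_1$ and $y\in\mathcal U_1$. The expected number of these pairs is
$$(1+o(1))\,n^2d(d-1)q^4(1-q)^{2d-4}\sim z^2u^2.$$
The degree function of this relation satisfies $ng=O(ukq^2)=O(q\sqrt d)=o(1)$. By Lemma 3.1, its void probability is $e^{-z^2u^2+o(d)}$. Multiplying the three probabilities and letting $\epsilon\to0$ proves the claim.

*Survival in case (b).* Suppose $\Lambda:=\lambda_n=\Theta(d)$. Again we claim that $-\ln P=\Lambda+o(d)$. We have $\lambda(G_\sigma)=n^2(m^d-\tau^d/2)\sim\lambda_n$. By Lemma 3.1 and symmetry, it suffices to show that $ng_\sigma\to0$ in probability under the law tilted by $g_\sigma$, for the standard order $\sigma$.

Under this law, the numbers $A_+$ and $A_-$ of positive and negative entries are binomial, with means $z/m$ and $k/m$. Both means tend to infinity. Since $u\le\sqrt{\lambda_n}$, whp
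$$\ln(ng_\sigma)\le\tfrac12\ln\lambda_n+2q(A_++A_-)-A_+\ln(1/q)\le\ln d-(1-o(1))\,z\ln(1/q).$$
This tends to $-\infty$. Indeed, either $q\le d^{-1/4}$ and $z\to\infty$ suffices, or $z\ge\sqrt d$.

*The threshold.* Let $Z$ count surviving directions, and fix a small $\epsilon>0$. If $\Lambda=(1+\epsilon)d\ln2$, then $\mathbb EZ=2^dP\to0$.

Suppose instead that $\Lambda=(1-\epsilon)d\ln2$, so $\mathbb EZ=2^{\epsilon d+o(d)}$. A direct calculation gives
$$m-\mathbb E\sqrt{U_+U_-}=q(1-\sqrt q)^2.$$
For two classes at distance at least $\epsilon'd$, the quantity in Lemma 3.2 therefore satisfies
$$\delta\le n^2\sum_{\pm,\pm}\mathbb E\sqrt{g_{\pm\sigma}g_{\pm\sigma'}}\le4\lambda_ne^{-\epsilon'k/2}=o(1).$$
Bounding the joint survival probability of each closer pair by $P$ gives
$$\mathbb EZ^2\le(1+o(1))(\mathbb EZ)^2+2(e/\epsilon')^{\epsilon'd}\,\mathbb EZ.$$
For small fixed $\epsilon'$, the last term is negligible, so $Z>0$ whp. Letting $\epsilon\to0$ proves both parts. ∎

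**Remark 7.2 (Which NAE formula appears)** If $k\ll d^{1/4}$, then $T\sim\frac12(1-q)^{-d}d\ln2$. This is the first-moment threshold of the formula requiring each point, after reversal, to have entries of both signs. Treating the pair clauses as independent would instead give $\lambda_T\sim d\ln2$. In this range, that underestimates $T$ by a factor of order $\sqrt d$.

## 8 Consequences for learning from negative feedback

Fix a hidden direction $\sigma^*$. The negative examples are the pairs among the first $N$ points that are incomparable under $\sigma^*$. Let $\mathcal V_N^-$ be the set of directions under which all these pairs are incomparable.

**Corollary 8.1 (Identification with ties)** *Let all coordinates have one fixed law.*

(a) *If the law is balanced and $\lambda_N-(d-1)\ln2\to c\in\mathbb R$, then $\frac12|\mathcal V_N^-|-1$ converges in distribution to $\operatorname{Poisson}(e^{-c})$.*

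(b) *If the law is skew and $N^{1+\theta}\le e^{(1+\theta)Ed}\sqrt d\,(\ln d)^b$ for a fixed $b<\beta$, then whp no hidden class is identified by its negative examples.*

**Proof** For (a), repeat the proof of Theorem 5.1 with $G\setminus G_{\sigma^*}$ in place of $G$, for classes other than that of $\sigma^*$. The degree function only decreases. In (5.1), treat $\sigma^*$ as one additional earlier direction. The factorial moments have the same limits.

For (b), every antichain direction belongs to $\mathcal V_N^-$, whatever the target. By Lemma 6.5, whp at least two antichain classes remain. ∎

## 9 Remaining questions

For critical laws, the polynomial correction to $T$ and the position of the last direction are undetermined. For skew laws, Theorem 6.1 does not identify a limiting distribution for $T$.

In the sparse model, the threshold constant at $k=\Theta(\sqrt d)$ remains open. So does the sharp threshold for bounded supports. Lemma 3.2 is insufficient there, because a single point constrains a constant fraction of all directions.
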